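\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\calclayout
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Policy iteration with an envelope step]{Policy iteration with control
constraints: global convergence with an envelope step, and breakdown without it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider policy iteration for the undiscounted optimal stabilization of smooth
control-affine systems with convex control constraints. One step is added: the
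controls generated in closed loop are evaluated from all initial states, and the
lower envelope of their costs is the next iterate. We assume a stabilizable
linearization, a control set with zero in its interior, and growth conditions on the
data. Started from a local Riccati feedback, the iterates then decrease to the value
function on the whole null-controllable set. The error is $O(1/i)$ on compact subsets
and $O(C^i/i!)$ at almost every point. The value function need not be differentiable.
In contrast, for single-input problems with a nondegenerate exit from saturation, the
classical iteration can fail to have a $C^1$ solution within six steps, from initial
feedbacks arbitrarily close to the optimal one. This happens for the double
integrator with a saturated linear feedback.
\end{abstract}

\maketitle

\section{Introduction}

An optimal feedback law for a nonlinear system is determined by the gradient of the
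value function, which solves a Hamilton--Jacobi--Bellman (HJB) equation. Policy
iteration treats this equation by alternating two steps. The cost of the current
feedback is computed from a linear transport equation, and the gradient of that cost
defines the next feedback. For unconstrained linear-quadratic problems this is
Kleinman's method \cite{Kl}. For nonlinear systems see \cite{SL,BSW}. Control
constraints can be included through nonquadratic penalties \cite{AL}, or exactly,
through a projection in the update.

Kundu and Kunisch \cite{KK} analyzed the projected iteration for undiscounted
stabilization. They show that the costs decrease, and they identify the limit with
the value function. Their result rests on four hypotheses: the initial feedback
stabilizes the whole domain of interest; the value function is $C^1$; every linear
equation has a $C^1$ solution; and the limit is $C^1$, with equicontinuous gradients
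along the sequence. They leave open how the last hypothesis can be checked.

Related assumptions on the iterates appear in \cite{JJ,LS}. Without constraints,
$C^\infty$ regularity passes from one iterate to the next \cite{EAH}; see also
\cite{Me} for a treatment by viscosity solutions. The value function, however, need
not be differentiable \cite{KV}. Tang, Tran and Zhang \cite{TTZ} point out that each
step may lose a derivative. Convergence rates have been obtained in the presence of
diffusion or numerical viscosity \cite{KSS,TTZ,CK,Go}, and for a gradient-based
variant with a large discount factor \cite{BHYZ}. Discounting is also used to find an
initial stabilizing feedback \cite{KaK}.

In this paper we remove all four hypotheses, without viscosity or discounting, by
adding one step to the iteration. The classical method evaluates the control
generated from a state $z$ only at $z$. We evaluate it at every state $x$, with a
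Riccati correction near the origin, and minimize over $z$. Our only hypothesis is
Assumption~\ref{a1}, which concerns the data: smoothness, growth conditions, a
stabilizable linearization, and zero in the interior of the control set. We prove the
following.
\begin{itemize}
\item The iteration is well defined and needs only a local Riccati feedback to start.
It decreases to the value function on the whole null-controllable set, with error
$O(1/i)$ on compact subsets (Theorem~\ref{t1}).
\item At almost every point the error is $O(C^i/i!)$, where $C$ depends on the point.
For linear dynamics and convex costs this bound is uniform on compact subsets
(Theorem~\ref{t2}).
\end{itemize}
We also show that the hypotheses of \cite{KK} cannot be verified in general, even
near the solution.
\begin{itemize}
\item Suppose that the input is scalar and that an optimal trajectory leaves
saturation in the nondegenerate way described in Assumption~\ref{a2}. For an open set
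of directions, all small perturbations of the optimal feedback lead within six
classical steps to an equation with no $C^1$ solution (Theorem~\ref{t3}). This covers
every controllable single-input linear-quadratic problem of dimension at least two
with positive definite weights and zero inside the control interval.
\end{itemize}

The added step has several precursors. Improvement relative to the best of many
stored policies is known for Markov decision processes \cite{CGC}. Libraries of
trajectories with local controllers are used in \cite{AS,Te}, and envelopes of smooth
functions in max-plus methods \cite{Mc}. Krotov's method \cite{Kr} improves one open
loop control through a closed loop simulation. Our existence proof for the closed
loop adapts the argument of Bressan, Cellina and Colombo \cite{BCC}; compare
\cite{Ri}. The contribution here is the convergence theory and the breakdown result.

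Section~\ref{s2} introduces the algorithm and proves its convergence.
Section~\ref{s3} treats the classical iteration. Examples are given in
Section~\ref{s4}, followed by concluding remarks.

\section{Feedback control problem and policy iteration with envelopes}\label{s2}

\subsection{The Hamilton--Jacobi--Bellman equation and the algorithm}
We minimize
\begin{equation}\label{cost}
\cJ(x,u)=\int_0^\infty L(y,u)\,dt,\qquad L(y,u)=\ell(y)+\|u\|_R^2,
\end{equation}
over $u\in L^2_{\rm loc}([0,\infty);U)$, subject to
\begin{equation}\label{state}
\dot y=b(y,u):=f(y)+g(y)u,\qquad y(0)=x\in\R^d .
\end{equation}
Here $\|u\|_R^2=u^tRu$ with $R$ symmetric positive definite. The cost is $+\infty$ if
$y$ does not exist for all times. Let $V(x)=\inf_u\cJ(x,u)$ and $\cD=\{V<\infty\}$.
The following assumption is in force throughout.

\begin{assumption}\label{a1}
The functions $f,g,\ell$ are $C^\infty$, $f(0)=0$, $\ell(0)=0$, and $g$ is bounded.
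There are $c_0,C_0>0$ with $\ell(y)\ge c_0|y|^2$ and $y\cdot f(y)\ge-C_0|y|^2$. The
set $U\subset\R^m$ is closed and convex, $0\in\operatorname{int}U$, and
$(A,B)=(Df(0),g(0))$ is stabilizable.
\end{assumption}

Since $\frac{d}{dt}|y|^2\ge-CL(y,u)$, every trajectory of finite cost satisfies
\begin{equation}\label{tail}
|y(t)|^2\le C\int_t^\infty L(y,u)\,ds .
\end{equation}
Such trajectories are thus bounded in terms of their cost and tend to $0$. The direct
method gives an optimal control for every $x\in\cD$. As the origin is locally
exponentially stabilizable, $\cD$ is the set of all states that can be steered to $0$
asymptotically. We call it the null-controllable set.

The HJB equation is $H(x,\nabla V)=0$, where
\[
H(x,p)=\max_{u\in U}\{-p\cdot b(x,u)-L(x,u)\}.
\]
The function $H$ is convex in $p$, and the maximum is attained only at
\[
\kappa(x,p)=\cP_U\big(-\tfrac12R^{-1}g(x)^tp\big),
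\]
where $\cP_U$ is the projection in the norm $\|\cdot\|_R$. The iteration of \cite{KK}
is as follows.

\begin{algo}[Classical policy iteration]\label{al1}
Given a stabilizing feedback $u^{(0)}$, for $i=0,1,\dots$ find $V^{(i)}\in C^1$ with
\begin{equation}\label{ghjb}
\nabla V^{(i)}\cdot b(x,u^{(i)})+L(x,u^{(i)})=0,\qquad V^{(i)}(0)=0,
\end{equation}
and set $u^{(i+1)}(x)=\kappa(x,\nabla V^{(i)}(x))$.
\end{algo}

Let $Q=\frac12D^2\ell(0)$, let $P$ be the stabilizing solution of the algebraic
Riccati equation for $(A,B,Q,R)$, and let $K=-R^{-1}B^tP$. Near $0$ the unconstrained
HJB equation has a smooth solution $x^tPx+O(|x|^3)$, whose feedback is exponentially
stabilizing \cite{Lu,vdS}. This feedback lies in $U$ near $0$, and by \eqref{tail}
trajectories of small cost stay near $0$. The verification argument therefore gives
\begin{equation}\label{lukes}
V\in C^\infty\text{ near }0,\qquad V(x)=x^tPx+O(|x|^3).
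\end{equation}

An open loop control cannot in general be reused from another initial state if $A$ is
unstable. We therefore change the control variable. Choose
$\chi\in C_c^\infty(\operatorname{int}U)$ with $\chi=1$ near $0$. Then choose
$k\in C_c^\infty(\R^d;\R^m)$ with $k(y)=Ky$ near $0$ and
$\sup|k|\,\sup|\nabla\chi|\le\frac12$, and put
\[
\Psi(y,v)=v+\chi(v)k(y).
\]
Each $\Psi(y,\cdot)$ is a diffeomorphism of $\R^m$ which is the identity outside $U$.
Hence it maps $U$ onto $U$.

\begin{definition}
A \emph{signal} is a function $v\in L^2_{\rm loc}([0,\infty);U)$. Its cost $\cJ_v(x)$
is the cost of the trajectory from $x$ with control $u(t)=\Psi(y(t),v(t))$. A
\emph{library} is a set $\cS$ of signals which contains $0$ and is closed under the
shifts $v\mapsto v(s+\cdot)$, $s\ge0$. Its \emph{envelope} is
$W=\inf_{v\in\cS}\cJ_v$.
\end{definition}

Every solution $(y,u)$ of \eqref{state} is reproduced by its signal
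$v(t)=\Psi(y(t),\cdot)^{-1}u(t)$. Thus $V$ is the envelope of the library of all
signals.

Envelopes will turn out to be locally semiconcave where they are finite. We recall
some facts from \cite[Chapters 2 and 3]{CS}. A function $W$ is semiconcave with
constant $M$ on a ball if $W-\frac M2|x|^2$ is concave there. It is then locally
Lipschitz and has a second order expansion almost everywhere. The set $D^*W(x)$ of
limits of gradients at points tending to $x$ is nonempty and is contained in the
convex superdifferential $D^+W(x)$. Both maps have closed graphs, and
\begin{equation}\label{sc}
W(x')\le W(x)+p\cdot(x'-x)+\tfrac M2|x'-x|^2\qquad\text{for }p\in D^+W(x).
\end{equation}
We use two consequences of \eqref{sc}. If $y$ is absolutely continuous, then for
almost every $t$
\begin{equation}\label{chain}
\tfrac{d}{dt}W(y(t))=p\cdot\dot y(t)\qquad\text{for all }p\in D^+W(y(t)).
\end{equation}
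If $W\ge0$ is semiconcave on $B(x,r)$, then moving from $x$ in the direction $-p$
gives
\begin{equation}\label{glaeser}
|p|^2\le2MW(x)+4W(x)^2/r^2\qquad\text{for }p\in D^+W(x).
\end{equation}

\begin{definition}
A \emph{closed loop pair} for an envelope $W$ is a solution $(y,u)$ of \eqref{state}
on $[0,\infty)$, with $y$ in $\{W<\infty\}$, such that for almost every $t$
\[
u(t)=\kappa(y(t),p(t))\quad\text{for some }p(t)\in D^*W(y(t)).
\]
\end{definition}

\begin{algo}[Policy iteration with an envelope step]\label{al2}
Let $\cS_0$ be any library, for instance $\cS_0=\{0\}$. For $i=0,1,\dots$
\begin{enumerate}
\item \emph{Evaluate:} let $V^{(i)}$ be the envelope of $\cS_i$, and let
$\Omega_i=\{V^{(i)}<\infty\}$.
\item \emph{Improve:} for each $z\in\Omega_i$ choose any closed loop pair for
$V^{(i)}$ starting at $z$, and let $v_z$ be its signal. Obtain $\cS_{i+1}$ by adding
these signals and their shifts to $\cS_i$.
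\end{enumerate}
\end{algo}

If $V^{(i)}$ is $C^1$, the closed loop is that of Algorithm~\ref{al1}, and the next
classical iterate would be $x\mapsto\cJ_{v_x}(x)$. Algorithm~\ref{al2} also admits
$\cJ_{v_z}(x)$ with $z\ne x$, and it keeps the earlier signals. For $\cS_0=\{0\}$ the
first iterate is the cost of the cut-off Riccati feedback $k$. It may be finite only
near the origin.

From now on, constants may depend on the data, on $\Psi$ and on a level $c$. They
never depend on the signal, the library or $i$.

\begin{lemma}\label{l1}
For every $c>0$ there are $r,C>0$ with the following property. If $\cJ_v(x)\le c$,
then $\cJ_v$ is $C^2$ on $B(x,r)$, and on this ball
\[
\cJ_v\le c+1,\qquad |\nabla\cJ_v|+|D^2\cJ_v-2P|\le C\sqrt{\cJ_v}.
\]
\end{lemma}

\begin{proof}
Put $\tilde b(y,v)=b(y,\Psi(y,v))$, $\tilde L(y,v)=L(y,\Psi(y,v))$, $A_K=A+BK$ and
$Q_K=Q+K^tRK$. For $y$ in a bounded set and $v\in U$,
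\[
|D_y\tilde b-A_K|+|\nabla_y\tilde L|+|D_y^2\tilde L-2Q_K|\le C(|y|+|v|),\qquad
|D_y^2\tilde b|\le C(1+|v|).
\]
The trajectory $y$ from $x$ is bounded by \eqref{tail}. Since $|v|\le|u|+C|y|$, the
function $\varrho=|y|+|v|$ satisfies $\|\varrho\|_{L^2}^2\le C\cJ_v(x)$. Choose
$\nu>0$ with $|e^{tA_K}|\le Ce^{-2\nu t}$, and let $\Phi$ be the evolution operator
of $D_y\tilde b(y(t),v(t))$. The Gronwall and Cauchy--Schwarz inequalities and
Duhamel's formula give
\begin{gather*}
|\Phi(t,s)|\le C\exp\Big(-2\nu(t-s)+C\int_s^t\varrho\Big)\le Ce^{-\nu(t-s)},\\
|\Phi(t,0)-e^{tA_K}|\le Ce^{-\nu t}\int_0^t\varrho .
\end{gather*}

Let $y+\xi$ be the trajectory from $x'$ with the same signal. Then $\xi$ solves the
linearized equation up to an error $C(1+|v|)|\xi|^2$, and
$\int_0^\infty(1+|v|)e^{-\nu s}ds\le C$. A continuation argument in Duhamel's formula
shows that $|\xi(t)|\le C|x'-x|e^{-\nu t}$ if $|x'-x|\le r$ and $r$ is small. The
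bound on $\Phi$ therefore holds along these trajectories too, and their first and
second derivatives in the initial state are $O(e^{-\nu t})$. We may differentiate the
cost twice under the integral, with uniform bounds. Reducing $r$ gives
$\cJ_v\le c+1$ on the ball. At $x$ we have
\begin{gather*}
\nabla\cJ_v=\int_0^\infty\Phi(t,0)^t\nabla_y\tilde L\,dt,\\
D^2\cJ_v=\int_0^\infty\big(\Phi(t,0)^tD_y^2\tilde L\,\Phi(t,0)
+\nabla_y\tilde L\cdot D_x^2y\big)dt .
\end{gather*}
Since $P=\int_0^\infty e^{tA_K^t}Q_Ke^{tA_K}dt$, the estimates above bound both
$|\nabla\cJ_v(x)|$ and $|D^2\cJ_v(x)-2P|$ by $C\|\varrho\|_{L^2}$. The same argument
at level $c+1$ applies at the other points of the ball.
\end{proof}

\begin{lemma}\label{l2}
Every envelope $W$ is continuous from $\R^d$ to $[0,\infty]$. For every $c>0$ there
are $r,M,C>0$ such that the following holds whenever $W(x)\le c$. On $B(x,r)$ the
function $W$ is at most $c+2$ and is semiconcave with constant $M$. Moreover,
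\begin{equation}\label{bounds}
C^{-1}|x|^2\le W(x)\le C|x|^2,\qquad |p|\le C|x|\quad\text{for }p\in D^+W(x),
\end{equation}
and $H(x,p)\ge0$ for $p\in D^*W(x)$. If $W=V$, then $H(x,p)=0$ for these $p$.
\end{lemma}

\begin{proof}
Lemma~\ref{l1} gives $W\le c+2$ on a ball of uniform radius. This implies that
$W\to\infty$ at the boundary of the open set $\{W<\infty\}$. On that ball only
signals with $\cJ_v\le c+3$ at some point matter. After reducing the radius, their
costs are uniformly bounded in $C^2$ on the whole ball. This proves semiconcavity and
continuity. The bounds \eqref{bounds} follow from \eqref{tail}, from
$W\le\cJ_0\le C|x|^2$ near $0$, and from \eqref{glaeser}.

Let $W$ have gradient $p$ at $x$. For small $t$ choose $v$ in the library with
$\cJ_v(x)\le W(x)+t^2$. The library contains the shifts of $v$, so
\[
\int_0^tL(y,u)\,ds+W(y(t))\le W(x)+t^2 .
\]
On $[0,t]$ we have $|y-x|=O(\sqrt t)$, and hence
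\[
\int_0^t\big(L(y,u)+p\cdot b(y,u)-o(1)|b(y,u)|\big)ds\le t^2 .
\]
At some time the integrand is at most $t$. The control values at these times remain
bounded as $t\to0$, because $L$ is quadratic in $u$. In the limit we get
$H(x,p)\ge0$. For $W=V$, the dynamic programming inequality with constant controls
gives $H(x,p)\le0$. Both inequalities pass to limits of gradients.
\end{proof}

The next lemma quantifies the improvement. Its point is that, for a semiconcave
function, the HJB residual cannot drop quickly along the closed loop.

\begin{lemma}\label{l3}
Let $W$ be an envelope and $W(z)\le c$. There is a closed loop pair starting at $z$.
Every such pair satisfies $\cJ(z,u)\le W(z)$ and
\begin{equation}\label{gain}
h(z)^2\le C|z|^2\big(W(z)-\cJ(z,u)\big),\qquad h(z):=\min_{p\in D^*W(z)}H(z,p).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{chain} and Lemma~\ref{l2}, any closed loop pair satisfies
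\begin{equation}\label{Gamma}
\Gamma(t):=W(z)-W(y(t))-\int_0^tL(y,u)\,ds=\int_0^tH(y,p)\,ds ,
\end{equation}
and $\Gamma$ is nondecreasing. Thus $W(y(t))\le W(z)$, and
$\cJ(z,u)\le W(z)-\Gamma(t)$ for every $t$.

\emph{Existence.} It suffices to construct a pair on an interval $[0,T]$ with $T>0$
depending only on $c$, since such pairs can be concatenated. At each point of a time
grid of width $\delta$, choose $p_\delta\in D^*W(y_\delta)$. Hold $p_\delta$ and
$u_\delta=\kappa(y_\delta,p_\delta)$ until the next grid point. For small $T$ the
trajectory stays in the ball of Lemma~\ref{l2}, and summing \eqref{sc} gives
\[
\int_0^T\big(L(y_\delta,u_\delta)+H(y_\delta,p_\delta)\big)dt
\le W(z)-W(y_\delta(T))+C\delta .
\]
Along a subsequence, $y_\delta\to y$ uniformly and
$(u_\delta,p_\delta)\rightharpoonup(u,\bar p)$ in $L^2$. Then $\dot y=b(y,u)$. Also
$\bar p\in D^+W(y)$ almost everywhere, since $D^+W$ has convex values and a closed
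graph. By \eqref{chain} and the definition of $H$,
\[
W(z)-W(y(T))=-\int_0^T\bar p\cdot b(y,u)\,dt
\le\int_0^T\big(L(y,u)+H(y,\bar p)\big)dt .
\]
The integrals of $L$ and of $H$ are each weakly lower semicontinuous, so each of them
converges. Hence $u_\delta\to u$ strongly in $L^2$, and almost everywhere along a
subsequence. For almost every $t$, any cluster point $p(t)$ of $p_\delta(t)$ lies in
$D^*W(y(t))$ and satisfies $u(t)=\kappa(y(t),p(t))$.

\emph{The estimate.} We may assume $z\ne0$. By \eqref{bounds}, the quantities $|y|$,
$|p|$, $|u|$ and $|\dot y|$ are at most $C|z|$ along the pair. In this range $H$ is
Lipschitz in its first argument with constant $C|z|$. Apply \eqref{sc} at $y(t)$,
with $x'=z$. For some $t_0=t_0(c)>0$ and almost every $t\le t_0$,
\begin{align*}
\Gamma(t)&\le\int_0^t\big(-p(t)\cdot\dot y(s)-L(y(s),u(s))\big)ds+C|z|^2t^2\\
&\le\int_0^tH(y(s),p(t))\,ds+C|z|^2t^2\le t\,\Gamma'(t)+C_1|z|^2t^2 .
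\end{align*}
Thus $(\Gamma/t)'\ge-C_1|z|^2$. Since $D^*W$ has a closed graph, \eqref{Gamma} gives
$\liminf_{t\to0}\Gamma(t)/t\ge h(z)$. It follows that
\[
\Gamma(t)\ge t\,h(z)-C_1|z|^2t^2\qquad(0\le t\le t_0).
\]
As $0\le h(z)\le C|z|^2$, we can enlarge $C_1$ so that $t=h(z)/(2C_1|z|^2)$ is at
most $t_0$. This choice of $t$ proves \eqref{gain}.
\end{proof}

\subsection{Convergence of the iteration}

\begin{theorem}\label{t1}
Under Assumption~\ref{a1}, Algorithm~\ref{al2} is well defined. For every initial
library and all choices of closed loop pairs, the following holds.
\begin{enumerate}
\item[(i)] $V\le V^{(i+1)}\le V^{(i)}$. Every closed loop pair for $V^{(i)}$ starting
at $x\in\Omega_i$ tends to $0$ and costs at most $V^{(i)}(x)$.
\item[(ii)] For every $c>0$ there is $C$ such that
\[
0\le V^{(i)}-V\le C/i\quad\text{on }\{V\le c\},\qquad\text{for all }i>C .
\]
In particular, the sets $\Omega_i$ increase to $\cD$.
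\item[(iii)] If $V$ is differentiable at $x\in\cD$, $x_i\to x$ and
$p_i\in D^*V^{(i)}(x_i)$, then $p_i\to\nabla V(x)$. Thus the feedbacks converge to
$\kappa(\cdot,\nabla V)$ almost everywhere in $\cD$, and locally uniformly on any
open set where $V$ is $C^1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Well-posedness and (i) follow from Lemma~\ref{l3} and \eqref{tail}.

For (ii), note that $V^{(i+1)}(z)\le\cJ_{v_z}(z)$. We apply \eqref{gain} at points
where $V^{(i)}$ is differentiable, and pass to limits using the continuity of both
iterates. This gives
\begin{equation}\label{gain2}
H(z,p)^2\le C|z|^2\big(V^{(i)}(z)-V^{(i+1)}(z)\big)
\end{equation}
whenever $V^{(i)}(z)\le c+1$ and $p\in D^*V^{(i)}(z)$.

Let $V(x)\le c$, and let $(y^*,u^*)$ be optimal for $x$. By \eqref{bounds} we have
$\frac{d}{dt}V(y^*)=-L(y^*,u^*)\le-V(y^*)/C$. Hence $y^*$ decays exponentially,
uniformly in $x$. Put
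\[
e_i=V^{(i)}-V,\qquad a_i(t)=\min\{e_i(y^*(t)),1\},\qquad I_i=\int_0^\infty a_i\,dt .
\]
By Lemma~\ref{l2}, $\min\{e_i,1\}$ is locally Lipschitz on $\cD$, also near points
where $V^{(i)}=\infty$. Thus $a_i$ is locally absolutely continuous. Moreover,
$0\le a_{i+1}\le a_i\le C|y^*|^2$.

For almost every $t$ with $a_i(t)<1$, and any $p\in D^*V^{(i)}(y^*(t))$, the chain
rule gives
\[
-a_i'=-p\cdot b(y^*,u^*)-L(y^*,u^*)\le H(y^*,p).
\]
Almost everywhere on $\{a_i=1\}$ we have $a_i'=0$. With \eqref{gain2} we obtain
$-a_i'\le C|y^*|(a_i-a_{i+1})^{1/2}$ almost everywhere. Since $a_i(t)\to0$,
integration and the Cauchy--Schwarz inequality yield
\begin{equation}\label{rec}
a_i(0)+I_i\le C\int_0^\infty(1+t)|y^*|(a_i-a_{i+1})^{1/2}dt
\le C(I_i-I_{i+1})^{1/2}.
\end{equation}
In particular $I_{i+1}\le I_i-I_i^2/C$, which implies $I_i\le C/i$. Using \eqref{rec}
again,
\[
n\,a_{2n}(0)^2\le\sum_{i=n}^{2n-1}a_i(0)^2\le CI_n\le C/n .
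\]
Thus $a_i(0)\le C/i$. For $i>C$ the truncation at $1$ is inactive, and (ii) follows.

For (iii), the $p_i$ are bounded for large $i$, and \eqref{sc} holds for $V^{(i)}$
with uniform constants near $x$. In the limit, every cluster point of $(p_i)$ belongs
to $D^+V(x)=\{\nabla V(x)\}$.
\end{proof}

At almost every point the convergence is much faster.

\begin{theorem}\label{t2}
Let Assumption~\ref{a1} hold and let $V(x)\le c$. Suppose that for some $q\in\R^d$
and $\Lambda\ge1$,
\begin{equation}\label{prox}
V(x+\xi)\ge V(x)+q\cdot\xi-\Lambda|\xi|^2\qquad\text{for }|\xi|\le1/\Lambda .
\end{equation}
Then $q=\nabla V(x)$, and there is $C=C(c,\Lambda)$ such that the iterates of
Algorithm~\ref{al2} satisfy
\[
V^{(i)}(x)-V(x)+\max_{p\in D^*V^{(i)}(x)}|\kappa(x,p)-\kappa(x,q)|^2
\le\frac{C^i}{i!}\qquad\text{for }i>C .
\]
Condition \eqref{prox} holds at almost every $x\in\cD$, with $\Lambda$ depending on
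$x$. If $V$ is convex, it holds at every $x\in\cD$ with $\Lambda=1$.
\end{theorem}

\begin{proof}
The last two assertions follow from the second order expansion of semiconcave
functions and from the existence of subgradients. Inequalities \eqref{sc} and
\eqref{prox} give $q=\nabla V(x)$.

Let $\hat p\in D^*V(y)$, $\hat u=\kappa(y,\hat p)$ and $u=\kappa(y,p)$. We have
$L(y,\hat u)+\hat p\cdot b(y,\hat u)=0$, and $u$ minimizes $L+p\cdot b$. Therefore
\begin{equation}\label{excess}
L(y,u)+\hat p\cdot b(y,u)\le(p-\hat p)\cdot g(y)(\hat u-u)\le C|p-\hat p|^2 .
\end{equation}
By \eqref{chain}, the left side equals $L+\frac{d}{dt}V(y)$ along a closed loop pair.

\emph{Step 1: near the origin.} Let $y\ne0$ be small. Lemma~\ref{l1} and
\eqref{lukes} give $0\le e_i(y)\le\cJ_0(y)-V(y)\le C|y|^3$. On $B(y,|y|)$ only
signals with $\cJ_v\le C|y|^2$ at some point contribute to $V^{(i)}$. Since
$\sqrt{\cJ_v}$ is uniformly Lipschitz, they satisfy such a bound on the whole ball.
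Hence $|D^2\cJ_v-D^2V|\le C|y|$ there, and $e_i$ is semiconcave on this ball with
constant $C|y|$. Now \eqref{glaeser} gives
\[
|p-\nabla V(y)|^2\le C|y|\,e_i(y)\le C|y|^4\qquad\text{for }p\in D^*V^{(i)}(y).
\]
Let $Z=\{V\le c_1\}$ with $c_1>0$ small. By \eqref{excess}, all closed loop pairs
satisfy $\frac{d}{dt}V(y)\le-\frac{c_0}2|y|^2$ in $Z$. Thus they stay in $Z$, and
$\frac{d}{dt}\sqrt{V(y)}\le-|y|/C$. Put
$m_i(s)=\max\{e_i(z):\sqrt{V(z)}\le s\}$. Integrating \eqref{excess} along the pair
chosen at $z\in Z$, we find
\[
e_{i+1}(z)\le C\int_0^\infty|y|\,e_i(y)\,dt\le C\int_0^{\sqrt{V(z)}}m_i(s)\,ds .
\]
By induction,
\begin{equation}\label{inner}
\max_Ze_i\le C^{i+1}/i! .
\end{equation}

\emph{Step 2: gradients near an optimal trajectory.} Let $(y^*,u^*)$ be optimal for
$x$, and fix $T=T(c)$ with $V(y^*(T))\le c_1/2$. Let $t\le T$ and let $y$ be near
$y^*(t)$. Solve \eqref{state} backward from $y$ at time $t$ with the control $u^*$.
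Call the resulting initial state $X_t(y)$ and the cost on $[0,t]$ $G_t(y)$. Both
functions are uniformly bounded in $C^2$ on a ball of uniform radius about $y^*(t)$.
Dynamic programming gives $V(y)\ge V(X_t(y))-G_t(y)$, with equality at $y^*(t)$. With
\eqref{prox} we obtain vectors $q(t)$ and a radius $r>0$ such that
\[
V(y^*(t)+\xi)\ge V(y^*(t))+q(t)\cdot\xi-C|\xi|^2\qquad(|\xi|\le r,\ t\le T).
\]
Hence $q(t)=\nabla V(y^*(t))$. As $H(y^*,q)=0$ and $q\cdot\dot y^*=-L(y^*,u^*)$, we
have $u^*=\kappa(y^*,q)$ almost everywhere.

Let $i$ be large, so that $a_i(t)=e_i(y^*(t))\le C/i$ by Theorem~\ref{t1}. After
reducing $r$, the function
\[
\varphi(\xi)=V^{(i)}(y^*(t)+\xi)-V(y^*(t))-q(t)\cdot\xi+C|\xi|^2
\]
is nonnegative, uniformly bounded and uniformly semiconcave on $B(0,r)$. Also
$\varphi(0)=a_i(t)$. By \eqref{glaeser}, its supergradients are bounded by
$C\sqrt\varphi$ on $B(0,r/2)$. Thus $\sqrt\varphi$ is uniformly Lipschitz there, and
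for $|\xi|\le r/2$
\begin{equation}\label{grad}
|p-q(t)|\le C\big(\sqrt{a_i(t)}+|\xi|\big)\qquad
\text{for }p\in D^*V^{(i)}(y^*(t)+\xi).
\end{equation}
The same argument gives $|\hat p-q(t)|\le C|\xi|$ for $\hat p\in D^*V(y^*(t)+\xi)$.

\emph{Step 3: a Volterra inequality.} Fix $t\le T$. Take the closed loop pair chosen
at $y^*(t)$ in step $i$, and parametrize it by $s\ge t$. By \eqref{grad}, the
difference $\xi=y-y^*$ satisfies $|\dot\xi|\le C(|\xi|+\sqrt{a_i})$. Gronwall's
inequality gives
\[
|\xi(s)|^2\le C\int_t^Ta_i\le C/i\qquad(t\le s\le T).
\]
For large $i$ this justifies the use of \eqref{grad} up to time $T$ and shows that
$y(T)\in Z$. The cost after time $T$ is at most $V^{(i)}(y(T))$. Combining
\eqref{excess}, \eqref{inner} and \eqref{grad}, we get
\[
a_{i+1}(t)\le\frac{C^{i+1}}{i!}+C\int_t^Ta_i(s)\,ds\qquad(i\ge i_0).
\]
Choose $N\ge1$ such that $a_i(t)\le N\big(2C(1+T-t)\big)^i/i!$ for $i=i_0$. If this
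bound holds for $i$, each of the two terms on the right is at most half of the bound
for $i+1$. So it holds for all $i\ge i_0$. Taking $t=0$, and $\xi=0$ in \eqref{grad},
proves the theorem.
\end{proof}

If no rate is required, one closed loop simulation per step is enough.

\begin{proposition}\label{p1}
Let Assumption~\ref{a1} hold and let $(z_i)$ be dense in $\R^d$. In step $i$ of
Algorithm~\ref{al2}, add only $v_{z_i}$ and its shifts, and add nothing if
$z_i\notin\Omega_i$. Then $V^{(i)}\to V$ locally uniformly on $\cD$.
\end{proposition}

\begin{proof}
The limit $\bar V$ is the envelope of $\bigcup_i\cS_i$. By Lemma~\ref{l2} and Dini's
theorem, the convergence is locally uniform on $\{\bar V<\infty\}$. Suppose that
$H(x,\nabla\bar V(x))>0$ at a point of differentiability. As in
Theorem~\ref{t1}(iii), there is $\delta>0$ with $H(z,p)\ge\delta$ for all $z$ near
$x$, all large $i$ and all $p\in D^*V^{(i)}(z)$. Infinitely many $z_i$ lie near $x$.
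For these, \eqref{gain} bounds $V^{(i)}(z_i)-V^{(i+1)}(z_i)$ away from zero. This
contradicts uniform convergence.

Hence $H\le0$ on $D^*\bar V$. Along any optimal trajectory, $\min\{\bar V-V,1\}$ is
then nondecreasing, by the computation in the proof of Theorem~\ref{t1}. It tends to
zero, so $\bar V=V$ on $\cD$.
\end{proof}

\section{Breakdown of the classical policy iteration}\label{s3}

\subsection{The switching surfaces}
In this section $m=1$, $R=1$ and $U=[\alpha,\beta]$. We write
$\partial_gW=g\cdot\nabla W$ and $S[W]=-\frac12\partial_gW$, so that
$u^{(i+1)}=\cP_US[V^{(i)}]$. The next assumption describes an optimal trajectory
which leaves saturation for the last time at $x_*$.

\begin{assumption}\label{a2}
There are an open set $O\ni0$, a point $x_*\in O$ and a solution
$V^\circ\in C^\infty(O)$ of the unconstrained HJB equation with the following
properties. Put $s_*=S[V^\circ]$ and $F=f+gs_*$.
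\begin{enumerate}
\item[(i)] The trajectory of $F$ from $x_*$ stays in $O$ and tends to $0$. We have
$s_*(x_*)=\beta$, and $\alpha<s_*<\beta$ on the rest of this trajectory.
\item[(ii)] $V^\circ=V$ on $O\cap\{s_*<\beta\}$.
\item[(iii)] At $x_*$ we have $F\cdot\nabla s_*<0$ and $\partial_gs_*\ne0$, and the
vectors $F$ and $g$ are linearly independent.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{t3}
Let Assumptions~\ref{a1} and~\ref{a2} hold. There is a nonempty open subset of
$\{\eta\in C^\infty(O):\eta(0)=0\}$ such that the following holds for each $\eta$ in
it and all sufficiently small $\eps>0$. If $u^{(0)}$ is continuous and
\[
u^{(0)}=\cP_U(s_*+\eps\eta)\quad\text{on }O\cap\{s_*<\beta\},
\]
then there are no functions $V^{(0)},\dots,V^{(5)}\in C^1(O)$ which satisfy the
equations of Algorithm~\ref{al1}.
\end{theorem}

The mechanism is as follows. The first two switching surfaces cross, and a weak
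singularity spreads from their intersection along the saturated trajectories. Each
later closed loop leaves saturation tangentially to these trajectories. This costs
half a derivative per step.

We work near the closure of the trajectory in Assumption~\ref{a2}. Neighborhoods are
shrunk finitely many times, independently of $\eps$. Near $x_*$ choose coordinates
$(\tau,z)\in\R\times\R^{d-1}$ with
\[
f+\beta g=-\partial_\tau,\qquad \Sigma_*:=\{s_*=\beta\}=\{\tau=0\},\qquad x_*=(0,0).
\]
Then $\partial_\tau s_*>0$, and trajectories move towards smaller $\tau$. On
$\Sigma_*$, let $\partial_\Sigma$ be the part of $\partial_g$ which acts in the
variables $z$. It is $\partial_g$ minus a multiple of $F\cdot\nabla$. For a control
$u=\beta-a$ and any differentiable $W$,
\begin{equation}\label{ident}
\nabla W\cdot b(x,u)+L(x,u)=-\partial_\tau W+\ell+\beta^2+a^2-2a(\beta-S[W]).
\end{equation}
If $W$ solves the differential equation in \eqref{ghjb} with the control $u$, then
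\begin{equation}\label{gap}
b(x,u)\cdot\nabla(W-V^\circ)=-(u-s_*)^2 .
\end{equation}

Let $\phi_t$ be the flow of $F$. Starting from $\eta_0=\eta$, define the smooth
functions
\[
E_i=\int_0^\infty\eta_i^2\circ\phi_t\,dt,\qquad\eta_{i+1}=S[E_i].
\]
We shall prove the conclusion of Theorem~\ref{t3} whenever
\begin{equation}\label{cond}
\eta(x_*)=0,\qquad\partial_\Sigma\eta(x_*)<0,\qquad
\partial_\Sigma E_i(x_*)<0\quad(0\le i\le5).
\end{equation}

\begin{lemma}\label{l4}
There is a nonempty open set of directions $\eta$, each of which satisfies
\eqref{cond} at some point with the properties required of $x_*$.
\end{lemma}

\begin{proof}
Since $F$ and $g$ are independent, $F$ has a local first integral $\zeta$ with
$\zeta(x_*)=0$ and $\partial_g\zeta>0$. Let $\psi$ be smooth, supported near $x_*$,
and equal to $\tau-\zeta$ in a smaller neighborhood. Put
$\eta=e^{-\lambda\zeta}\psi$. The first two conditions in \eqref{cond} hold.

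The function $V^\circ$ decreases along $F$, so all $E_i$ vanish below the lowest
level of $V^\circ$ on $\operatorname{supp}\psi$. Near $x_*$, the integrals defining
$E_i$ therefore extend only over a flow box. By induction,
$E_i=e^{-2^{i+1}\lambda\zeta}Q_i$, where $Q_i$ is a polynomial in $\lambda$ of degree
$2^{i+1}-2$ with smooth coefficients. Its leading coefficient $q_i$ satisfies
\[
q_0=\int\psi^2\circ\phi_t\,dt,\qquad
q_{i+1}=\int(2^iq_i\,\partial_g\zeta)^2\circ\phi_t\,dt .
\]
Thus $q_i(x_*)>0$. At $x_*$ we have
$\partial_\Sigma E_i=-2^{i+1}\lambda Q_i\partial_g\zeta+\partial_\Sigma Q_i$, which is
negative for $i\le5$ if $\lambda$ is large.

Any nearby $\eta$ has a zero on $\Sigma_*$ near $x_*$. The strict inequalities in
\eqref{cond} and the conditions of Assumption~\ref{a2} persist at that point.
\end{proof}

We now construct the smooth pieces of the iterates. Let $V_{i,0}$ be the iterates of
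Algorithm~\ref{al1} without constraints, started from $s_{0,0}=s_*+\eps\eta$. By
exponential stability they are smooth in $(x,\eps)$ for small $|\eps|$ and $i\le5$.
From \eqref{gap} and induction,
\begin{equation}\label{free}
V_{i,0}-V^\circ=\eps^{2^{i+1}}\big(E_i+O(\eps)\big).
\end{equation}
Near $x_*$ we define recursively
\[
s_{i,k}=S[V_{i-1,k}]\quad(i\ge1,\ 0\le k\le i),\qquad s_{i,i+1}=\beta,\qquad
\Sigma_i=\{s_{i,i}=\beta\}.
\]
For $1\le k\le i+1$, the function $V_{i,k}$ is the solution of the differential
equation in \eqref{ghjb}, with control $s_{i,k}$, which equals $V_{i,k-1}$ on
$\Sigma_{k-1}$. It is defined on both sides of this surface.

\begin{lemma}\label{l5}
The functions $V_{i,k}$, $i\le5$, are well defined and smooth in $(x,\eps)$ near
$(x_*,0)$. For $i\le6$, $\Sigma_i$ is a smooth graph $\tau=\theta_i(z,\eps)$. With
the coefficients evaluated at $(0,z)$,
\begin{equation}\label{theta}
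\theta_0=-\frac{\eps\eta}{\partial_\tau s_*}+O(\eps^2),\qquad
\theta_{i+1}=\eps^{2^{i+1}}
\Big(\frac{\partial_\Sigma E_i}{2\partial_\tau s_*}+O(\eps)\Big)\quad(0\le i\le5).
\end{equation}
\end{lemma}

\begin{proof}
At $\eps=0$, induction with \eqref{gap} shows that $\Sigma_i=\Sigma_*$, that
$V_{i,k}-V^\circ=O(\tau^3)$, and that $s_{i,k}-s_*=O(\tau^2)$ for $k\le i$. Hence
$\partial_\tau s_{i,k}>0$ near $(x_*,0)$ for $k\le i$, and all the Cauchy problems
are noncharacteristic. The implicit function theorem gives the first two assertions
and the formula for $\theta_0$.

For a given $i$, call the region between $\Sigma_{k-1}$ and $\Sigma_k$ layer $k$ if
$1\le k\le i$. Call the region between $\Sigma_i$ and $\Sigma_*$ layer $i+1$. No
ordering of the surfaces is assumed here. Put $j=2^i$. We show by induction that
$\theta_i=O(\eps^j)$ and that $s_{i,k}-s_*=O(\eps^j)$ on layer $k$. For $i=0$ this is
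clear.

Assume it for $i$. By transversality, the characteristic from a point of layer $k$ to
$\Sigma_{k-1}$ stays in that layer and has length $O(\eps)$. From \eqref{gap} and
\eqref{free} we get, successively in $k$,
\[
V_{i,k}-V^\circ=\eps^{2j}\big(E_i(0,z)+O(\eps)\big)\qquad\text{on layer }k .
\]
Parametrize the layer by $z$ and by the parameter in $[0,1]$ which interpolates
linearly between its two bounding graphs. The left side is smooth in these variables
and $\eps$, so the expansion may be differentiated in $z$. The derivative in the
remaining direction is given by \eqref{gap}. Thus
$s_{i+1,k}-s_*=S[V_{i,k}-V^\circ]=O(\eps^{2j})$ on layer $k$.

On $\Sigma_*$ we have $\partial_\tau(V_{i,i+1}-V^\circ)=0$ by \eqref{gap}, so
\[
s_{i+1,i+1}-\beta=-\tfrac12\eps^{2j}\big(\partial_\Sigma E_i+O(\eps)\big)
\qquad\text{on }\Sigma_* .
\]
This gives the formula for $\theta_{i+1}$. The last two layers for the index $i+1$
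lie within $O(\eps^{2j})$ of the old layer $i+1$ and of $\Sigma_*$, respectively. By
smoothness the required bounds hold on them as well, which completes the induction.
\end{proof}

\subsection{Loss of differentiability}

\begin{proof}[Proof of Theorem~\ref{t3}]
By Lemma~\ref{l4} we may assume \eqref{cond}. For small $\eps>0$, \eqref{theta} gives
$\theta_1<\theta_2<\dots<\theta_6<0$ near $z=0$. The function
$w=(\theta_0-\theta_1)/\eps$ is smooth in $(z,\eps)$ and equals
$-\eta/\partial_\tau s_*+O(\eps)$. Hence $\partial_gw>0$ near $x_*$, and we can use
coordinates $(\tau,w,z')$ with $z'\in\R^{d-2}$. For a control $u=\beta-a$ with
$a\ge0$,
\begin{equation}\label{wdot}
\dot w=-a\,\partial_gw\le0 .
\end{equation}
Let $x_i$ be the point of $\Sigma_i$ with $w=0$ and $z'=0$. Since
$\theta_i<\theta_{i+1}$,
\begin{equation}\label{mu}
\mu_i:=\beta-S[V_{i,i+1}](x_i)>0\qquad(1\le i\le5).
\end{equation}
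Fix a small $\eps>0$, and suppose that $V^{(0)},\dots,V^{(5)}\in C^1(O)$ exist. Each
of them equals the cost along any trajectory of its feedback which stays in $O$ and
tends to $0$.

\emph{Step 1: the side $w\le0$.} Trajectories starting where $s_*\le\beta-C\eps$ meet
no constraint in these six steps. So $V^{(i)}=V_{i,0}$ there. We claim that for
$w\le0$, with $\theta_{-1}=-\infty$,
\begin{equation}\label{pieces}
V^{(i)}=\begin{cases}
V_{i,k},&\theta_{k-1}\le\tau\le\theta_k,\quad0\le k\le i,\\
V_{i,i+1},&\theta_i\le\tau\le0.
\end{cases}
\end{equation}
This holds for $i=0$ by construction. If it holds for $i-1$, then $S[V^{(i-1)}]$ is
continuous, increasing in $\tau$, and equal to $\beta$ on $\Sigma_i$. Thus
$u^{(i)}=s_{i,k}$ in the corresponding regions. By \eqref{wdot}, trajectories cross
these regions without leaving $\{w\le0\}$. Integration along them proves
\eqref{pieces}.

Let $1\le i\le5$. By continuity, $u^{(i)}=\beta$ near the segment
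$\{w=0,\ z'=0,\ \theta_i<\tau<0\}$. Near this segment we therefore have
\[
V^{(i)}=V_{i,i+1}+\omega_i(w,z'),\qquad\omega_i=0\ \text{ for }w\le0 .
\]
We shall prove that for $1\le i\le4$ and small $w>0$,
\begin{equation}\label{sing}
\omega_i=w^{(7-i)/2}\psi_i(\sqrt w,z'),\qquad
\psi_i\text{ smooth},\quad\psi_i(0,0)\ne0,
\end{equation}
and that $|\omega_5|\ge w/C$. Then $V^{(5)}$ is not differentiable on its segment,
which is a contradiction. From here on, constants may depend on $\eps$.

\emph{Step 2: the case $i=1$.} Put $\Delta=s_{1,1}-s_{1,0}$ and
$s^\lambda=s_{1,0}+\lambda\Delta$ for $0\le\lambda\le1$. Let $V^\lambda$ solve the
differential equation in \eqref{ghjb} with control $s^\lambda$ and data $V_{1,0}$ on
$\Sigma_0$. Let $W^\lambda$ solve it with control $\beta$ and data $V^\lambda$ on
$\{s^\lambda=\beta\}$. Then $W^1=V_{1,2}$. For small $w>0$ we have
$\theta_1<\theta_0<0$. Hence $u^{(1)}$ switches on $\{s_{1,0}=\beta\}$, below
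$\Sigma_0$, and $V^{(1)}=W^0$ in the saturated region. So $\omega_1=W^0-W^1$ for
$w>0$, and this is a smooth function of $(w,z')$.

On $\{s^\lambda=\beta\}$ we have $\partial_\tau V^\lambda=\partial_\tau W^\lambda$.
Thus $\partial_\lambda W^\lambda$ equals the value of $\partial_\lambda V^\lambda$ on
that surface. Differentiating the equation for $V^\lambda$ gives
\begin{equation}\label{var}
\partial_\lambda W^\lambda=\int2\big(s^\lambda-S[V^\lambda]\big)\Delta\,dt .
\end{equation}
The integral is taken, with signed time, along the characteristic from
$\{s^\lambda=\beta\}$ to $\Sigma_0$. At $x_1$ all the controls $s^\lambda$ equal
$\beta$, and $\nabla V^\lambda=\nabla V_{1,2}$. So $s^\lambda-S[V^\lambda]=\mu_1$ at
this point.

Put $n=\tau-\theta_0$, $h=\eps w$, $k_0=\partial_\tau s_{0,0}(x_1)$ and
$k_1=\partial_\tau s_{1,0}(x_1)$. We expand in $(n,h)$ at $z'=0$. The function
$\delta=V_{0,1}-V_{0,0}$ vanishes on $\{n=0\}$, and by \eqref{ident}
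\[
\partial_\tau\delta=2(\beta-s_{0,0})(\beta-s_{1,0})-(\beta-s_{0,0})^2 .
\]
Thus $\delta$ is of third order and $\Delta=S[\delta]$ is of second order. To first
order, $\beta-s_{0,0}=-k_0n$ and $\beta-s^\lambda=-k_1(n+h)$. Up to terms of fourth
order,
\[
\delta=k_0k_1hn^2+\tfrac13(2k_0k_1-k_0^2)n^3 .
\]
The characteristic in \eqref{var} runs from $n=-h+O(h^2)$ to $n=0$. Along it
$dt=-(1+O(h))dn$, and $(h,z')$ changes by $O(h^2)$. Consequently,
\begin{align*}
\omega_1&=2\mu_1\int_{-h}^0\Delta\,dn+O(h^4)\\
&=\tfrac13\mu_1k_0\big[(k_0+k_1)\partial_gn-k_1\partial_gh\big]h^3+O(h^4).
\end{align*}
As $\eps\to0$, the bracket tends to $2\partial_gs_*(x_*)\ne0$. It is therefore
nonzero for our small $\eps$. The same expansion applies for nearby $z'$, which
proves \eqref{sing} for $i=1$.

\emph{Step 3: the size of $\omega_{i+1}$.} Assume \eqref{sing} for some $i\le4$, and
put $\gamma=(7-i)/2\ge3/2$. Near $x_{i+1}$ let
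\[
n=\tau-\theta_{i+1},\qquad\tilde\sigma=\beta-s_{i+1,i+1},\qquad
\sigma=\beta-S[V^{(i)}].
\]
Then $\tilde\sigma$ is $-n$ times a smooth positive function. For $w>0$,
\begin{equation}\label{sigma}
\sigma-\tilde\sigma=\tfrac12\partial_g\omega_i=w^{\gamma-1}\hat\psi(n,\sqrt w,z'),
\end{equation}
where $\hat\psi$ is smooth and does not vanish. Put $a=\max\{\sigma,0\}$ and
$\tilde a=\max\{\tilde\sigma,0\}$, so that $u^{(i+1)}=\beta-a$. Let $\tilde V$ equal
$V_{i+1,i+1}$ for $n\le0$ and $V_{i+1,i+2}$ for $n\ge0$. It is a $C^1$ solution for
the control $\beta-\tilde a$, and it equals $V^{(i+1)}$ for $w\le0$.

Follow a trajectory of $u^{(i+1)}$ from the saturated region, starting with $w=w_0>0$
small, until $w=0$. By \eqref{ident},
\begin{equation}\label{adv}
\omega_{i+1}(w_0,z')=\int(a-\tilde a)
\big(a+\tilde a-2(\beta-S[\tilde V])\big)dt .
\end{equation}
Here $\dot n=-1+O(a)$. We have $a=\tilde a=0$ while $n\ge C\sqrt{w_0}$, and
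$a\ge|n|/C-C\sqrt{w_0}$ for $n<0$. By \eqref{wdot}, $w$ reaches zero while
$|n|=O(\sqrt{w_0})$. Hence the integrand is supported in a time interval of length
$O(\sqrt{w_0})$, on which $a$ and $\tilde a$ are $O(\sqrt{w_0})$.

The second factor in \eqref{adv} tends to $-2\mu_{i+1}\ne0$. By \eqref{sigma}, the
first has a fixed sign and is $O(w_0^{\gamma-1})$. On the part of the trajectory
where $w\ge w_0/2$ we have $\int a\,dt\ge w_0/C$ and
\[
|a-\tilde a|\ge\min\{a,|\sigma-\tilde\sigma|\}\ge a\,w_0^{\gamma-3/2}/C .
\]
It follows that, uniformly for small $z'$,
\begin{equation}\label{size}
C^{-1}w_0^{\gamma-1/2}\le|\omega_{i+1}(w_0,z')|\le Cw_0^{\gamma-1/2}.
\end{equation}
For $i=4$ this is the required lower bound on $|\omega_5|$.

\emph{Step 4: smoothness in $\sqrt{w_0}$.} Let $i\le3$, so that $\gamma\ge2$. Put
$\rho=\sqrt{w_0}$, $\sqrt w=\rho X$ and $n=\rho Y$, and change time by
$dt=2\rho X\,ds$. In the region $\sigma>0$ the closed loop becomes
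\[
\frac{dX}{ds}=-\frac\sigma\rho\,\partial_gw,\qquad
\frac{dY}{ds}=-2X(1+\sigma\,\partial_gn),\qquad
\frac{dz'}{ds}=-2\rho X\sigma\,\partial_gz' .
\]
By \eqref{sigma}, $\sigma/\rho$ is smooth in $(X,Y,z',\rho)$. At $\rho=0$ it equals
$-k_2Y$ for some $k_2=k_2(z')>0$. The trajectory enters this region at $X=1$ and at a
value of $Y$ which is smooth in $(\rho,z')$ and vanishes for $\rho=0$. For $\rho=0$
the system is a harmonic oscillator. Its orbit leaves $Y=0$ transversally and then
stays in $Y<0$ until it reaches $X=0$, again transversally. Therefore the end point
and the accumulated cost are smooth in $(\rho,z')$.

At the end point, $V^{(i+1)}$ equals the smooth function $V_{i+1,i+1}$. Hence
$\omega_{i+1}$ is smooth in $(\rho,z')$. Together with \eqref{size}, this proves
\eqref{sing} for $i+1$ and completes the proof.
\end{proof}

\section{Examples}\label{s4}

\subsection*{Example 1: Linear dynamics}
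Let $b(y,u)=Ay+Bu$, let $\ell$ be convex, and let Assumption~\ref{a1} hold. Then $V$
is convex. By Theorem~\ref{t2}, Algorithm~\ref{al2} converges with error $O(C^i/i!)$
uniformly on each compact subset of $\cD$. The matrix $A$ may be unstable.

Now let $\ell(y)=y^tQy$, $m=1$, $R=1$ and $U=[\alpha,\beta]$, and suppose that $B$
and $AB$ are linearly independent. Changing the sign of the input if necessary, we
may assume $\beta\le-\alpha$. Then Assumption~\ref{a2} holds with
\[
V^\circ(x)=x^tPx,\qquad s_*(x)=Kx,\qquad x_*=\beta B/(KB).
\]
Indeed, $\partial_gs_*=KB=-B^tPB<0$, and $A_Kx_*$ is independent of $B$. Also
\[
KA_Kx_*=\beta\,\frac{B^tPA_KB}{B^tPB}=-\beta\,\frac{B^tQ_KB}{2B^tPB}<0 .
\]
By the Cauchy--Schwarz inequality, $|Kx|<\beta$ in the open ellipsoid
$\{x^tPx<x_*^tPx_*\}$, which the trajectory from $x_*$ enters at once. Linear closed
loop trajectories from nearby points with $Kx<\beta$ thus respect the constraint, so
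$V=V^\circ$ at these points.

Theorem~\ref{t3} therefore applies to $u^{(0)}=\cP_U(S[V]+\eps\eta)$, with $\eta$
extended smoothly from a neighborhood of the trajectory. This feedback is locally
Lipschitz, since $V$ is convex and semiconcave. On any given sublevel set of $V$ it
differs from the optimal feedback by $O(\eps|x|)$. For small $\eps$ it is thus
stabilizing on that set, with $V$ as a Lyapunov function.

\subsection*{Example 2: The double integrator}
Let $\dot y_1=y_2$, $\dot y_2=u$, $|u|\le1$ and $L=|y|^2+u^2$. Then $K=(-1,-\sqrt3)$
and $x_*=(0,-1/\sqrt3)$. We show that for all small $\eps>0$, Algorithm~\ref{al1}
breaks down within six steps when it is started from
\begin{equation}\label{di}
u^{(0)}(y)=\cP_{[-1,1]}(s),\qquad s=-(1+\eps)y_1-\sqrt3\,y_2 .
\end{equation}
This feedback is globally stabilizing by LaSalle's principle. Indeed, the function
$\frac12(1+\eps)y_2^2+\int_0^s\cP_{[-1,1]}$ has derivative $-\sqrt3\,u^2$ along the
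closed loop.

We check \eqref{cond} for $\eta=-y_1$. At $x_*$ we have
$\partial_\Sigma=\partial_g-\frac32F\cdot\nabla$, $\eta=0$ and
$\partial_\Sigma\eta=-\sqrt3/2$. The $E_i$ are positive definite quadratic forms, and
$g=-\sqrt3\,x_*$. Put $\varphi_i(t)=\eta_i(\phi_t(x_*))$ and
$r_{i+1}=\varphi_i(0)^2/(2\sqrt3\,E_i(x_*))$. Since $F\cdot\nabla E_i=-\eta_i^2$,
\begin{gather*}
\partial_\Sigma E_i(x_*)=3\sqrt3\,E_i(x_*)\big(r_{i+1}-\tfrac23\big),\\
\varphi_{i+1}(0)=\sqrt3\,E_i(x_*),\qquad
\varphi_{i+1}'(0)=-\sqrt3\,r_{i+1}\varphi_{i+1}(0).
\end{gather*}
Each $\varphi_i$ solves $\varphi''+\sqrt3\,\varphi'+\varphi=0$. For such functions
\[
2\sqrt3\int_0^\infty\varphi^2\,dt
=\varphi(0)^2+\big(\varphi'(0)+\sqrt3\,\varphi(0)\big)^2 .
\]
Hence $r_1=0$ and $r_{i+1}=1/(1+3(1-r_i)^2)$. This map is increasing on $[0,1]$, and
\[
r_2=0.25,\quad r_3<0.38,\quad r_4<0.47,\quad r_5<0.55,\quad r_6<0.63 .
\]
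All these numbers are less than $2/3$, so \eqref{cond} holds.

\subsection*{Example 3: The Lorenz system}
Consider the controlled Lorenz system used in \cite{KK},
\[
\dot y_1=\sigma(y_2-y_1),\qquad\dot y_2=y_1(\rho-y_3)-y_2+u,\qquad
\dot y_3=y_1y_2-\beta y_3,
\]
with $|u|\le1$, $\ell=|y|^2$ and arbitrary positive parameters. The cubic terms in
$y\cdot f(y)$ cancel. In the linearization, the first two components are controllable
and the third is stable. Assumption~\ref{a1} therefore holds, and Theorems~\ref{t1}
and~\ref{t2} apply. No information on $\cD$ or on the singularities of $V$ is needed.

\section*{Concluding remarks}
With hard control constraints, the classical policy iteration can leave the class of
$C^1$ functions after finitely many steps, even for a linear-quadratic problem with a
saturated linear initial feedback. Under Assumption~\ref{a1}, the envelope step makes
the iterates uniformly semiconcave on their sublevel sets. This estimate replaces the
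equicontinuity hypothesis of \cite{KK}. It also lets the stabilized region grow to
the whole null-controllable set.

The convergence results concern the modified algorithm, whose feedbacks may be
discontinuous. We do not claim that the two rates are optimal. The cost of computing
the envelope, the effect of discretization and the stochastic problem of \cite{KK}
are not treated here.

\end{document}
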